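# k-Medians in Directed Trees by Plain Divide-and-Conquer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-median problem asks for $k$ facility locations that minimize the total weighted distance from the nodes of a graph to their nearest facilities. Benkoczi, Bhattacharya, Chrobak, Larmore and Rytter showed that, for fixed $k$, it can be solved in time $O(n\,\mathrm{polylog}(n))$ in directed trees. We give a short proof of this theorem, with running time $O(n\log^{k-1}n)$, from one identity for antichains and ordinary centroid splitting. We also recover their refinements of the theorem, and their bounds for two undirected cases: trees of logarithmic depth, and $k=3$.

## 1 Introduction

Let $T$ be a tree with $n$ nodes, non-negative node weights $w_y$ and non-negative edge lengths, and let $d_{yu}$ be the distance from $y$ to $u$. The *$k$-median problem* is to choose a set $F$ of at most $k$ nodes, called *facilities*, that minimizes $\sum_y w_y\min_{u\in F}d_{yu}$. We write $cost_k(T)$ for the minimum. Arithmetic operations are counted at unit cost.

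**Trees.** For arbitrary $k$, Tamir [11] proved that dynamic programming solves the problem in time $O(kn^2)$. Benkoczi *et al.* [3] announced near-linear bounds for $k=3$, and for balanced trees with fixed $k$. Benkoczi and Bhattacharya [2] later obtained $O(n\log^{k+2}n)$ for all undirected trees and fixed $k$; see also [1]. We do not reprove that later result.

**Directed trees.** In a *directed tree* the root $r$ has a free facility, in addition to the $k$ chosen ones, and a node can be served only from itself or an ancestor. Chrobak *et al.* [5] solved the cases $k=2$ and $k=3$ in time $O(n\log n)$ and $O(n\log^2n)$. The main theorem of [3], Theorem 3 there, gives $O(n\,\mathrm{polylog}(n))$ for every fixed $k$. It also gives $O(n\log^2n)$ if the weights are bounded integers, or if a certain *linearity conjecture* holds.

**Our results.** We prove that for fixed $k$ the directed problem can be solved in time $O(n\log^{k-1}n)$, and in time $O(n\log n)$ under either of these two extra assumptions. The complexity bound on which the algorithm of [3] depends, stated there without proof as Theorem 2, follows from a short induction. In Section 4 we prove the two undirected results of [3].

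**Our approach.** The algorithms of [2, 3] are built on the *spine decomposition*, which keeps all subproblems in a special shape. For directed trees, [3] uses three lemmas about this decomposition, two families of cost functions and four recurrences.

We let a subproblem be an arbitrary set of nodes. Then one family of functions and one recurrence suffice, and the tree can be cut at any edge. The price is a third recursive call, which we can afford because it has one facility fewer. The bound for directed trees is complete after Lemma 4 and the algorithm that follows it. Spines appear only in connection with the linearity conjecture, which is stated in terms of them.

Several ingredients are not new. Cost functions of a real parameter come from [5, 9, 10]. The idea of choosing only the topmost facilities, with the others priced in earlier rounds, is used in [3], and our Lemma 1 generalizes the first two recurrences of that paper. Separators were applied to parametric problems on trees in [7], and the recursion has the shape of Bentley's multidimensional divide-and-conquer [4]. We have not consulted the full texts of [1, 2], and we claim no priority for the exponents.

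## 2 Antichains

We assume that $T$ is rooted and that every node has at most two children. This is arranged by adding $O(n)$ copies of nodes, of weight zero, joined to their originals by edges of length zero. The subtree rooted at $v$ is $T_v$, and $\mathrm{anc}(v)$ is the set of proper ancestors of $v$. An *antichain* is a set of nodes whose subtrees are disjoint. In asymptotic bounds, $\log m$ means $\max\{2,\log_2m\}$.

Suppose that each node $v$ has parallel lines $\ell^1_v\le\ell^2_v\le\cdots$, viewed as functions of a real variable $x$. We think of $\ell^i_v(x)$ as the gain from spending $i$ facilities at $v$. For any set $X$ of nodes, let

$$E^j_X(x)=\max\sum_{v\in I}\ell^{\,i_v}_v(x),$$

where the maximum is over all antichains $I\subseteq X$ and positive integers $i_v$ with $\sum_{v\in I} i_v\le j$. The empty antichain is allowed, so $E^0_X=0$.

These functions are convex and piecewise linear. The *complexity* of such a function is its number of segments, and we store the segments in a sorted list. The sum or the maximum of two such functions has complexity at most the sum of their complexities, and is found in linear time by merging the lists. (This is folklore; see [6, Lemma 1].)

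**Lemma 1.** *For any set $X$ and node $v$, let $A=X-T_v$, $B=X\cap T_v$ and $C=A-\mathrm{anc}(v)$. Then*

$$E^j_X=\max\Big\{E^j_A,\ \max_{1\le i\le j}\big(E^i_B+E^{j-i}_C\big)\Big\}.\tag{1}$$

*Proof.* An antichain in $X$ that misses $B$ lies in $A$. One that meets $B$ spends some $i\ge1$ there and contains no proper ancestor of $v$, so the rest of it lies in $C$. Conversely, the union of an antichain in $B$ and an antichain in $C$ is an antichain. ∎

A connected subtree $Y$ with $m\ge2$ nodes can be cut into two parts of size at most $5m/6$. Indeed, the largest component left by removing a centroid has between $(m-1)/3$ and $m/2$ nodes, and we cut the edge leading to it. If $v$ is the lower end of this edge, the parts are $Y'=Y-T_v$ and $Y''=Y\cap T_v$.

We cut $T$ recursively in this way, down to single nodes, and call the resulting subtrees *pieces*. This takes time $O(n\log n)$. Below a piece of size $m$ there are $O(\log m)$ levels.

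**Lemma 2.** *If $X$ lies in a connected subtree $Y$ of size $m$ and $j\ge1$, then $E^j_X$ has complexity $O(m\log^{j-1}m)$, with a constant independent of $j$.*

*Proof.* Suppose that $Y$ is cut into single nodes in at most $\delta$ levels. We prove the bound $2m\binom{\delta+j-1}{j-1}$ by induction on $\delta$. For a single node there are at most two segments. Otherwise, for each $i=1,\dots,j$, the right side of (1) has one function with superscript $i$ on a subset of $Y'$, and one on a subset of $Y''$. The remaining functions are zero. So the complexity is at most

$$2m\sum_{i=1}^{j}\binom{\delta+i-2}{i-1}=2m\binom{\delta+j-1}{j-1}=2m\prod_{i=1}^{j-1}\Big(1+\frac{\delta}{i}\Big).$$

We can take $\delta\le c\log m$ for an absolute constant $c$. Then every factor is $O(\log m)$, and those with $i\ge2c$ are at most $\log m$. ∎

**Lemma 3.** *Let $j$ be fixed, let $X$ lie in a piece $Y$ of size $m$, and let a number $x_u$ be given for each $u\in Y$. In time $O(m\log^jm)$ we can compute the functions $E^t_X$ and the numbers $e^t_X(u)=E^t_{X\cap T_u}(x_u)$, for all $t\le j$ and $u\in Y$.*

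*Proof.* We describe a procedure $\mathrm{Split}(Y,X,j)$. The cases $j=0$ and $m=1$ are trivial. Otherwise let $Y$ be cut just above $v$, define $A,B,C$ as in Lemma 1, and call

$$\mathrm{Split}(Y',A,j),\qquad \mathrm{Split}(Y'',B,j),\qquad \mathrm{Split}(Y',C,j-1).$$

The functions $E^t_X$ are then given by (1). If $u\notin\mathrm{anc}(v)$, then $e^t_X(u)$ equals $e^t_A(u)$ for $u\in Y'$ and $e^t_B(u)$ for $u\in Y''$. If $u\in\mathrm{anc}(v)$, then Lemma 1 applied to $X\cap T_u$ gives

$$e^t_X(u)=\max\Big\{e^t_A(u),\ \max_{1\le i\le t}\big(E^i_B(x_u)+e^{t-i}_C(u)\big)\Big\}.$$

We sort the nodes by $x_u$ once and pass sorted lists down, so one scan evaluates $E^i_B$ at all the points $x_u$.

By Lemma 2, the work outside the three calls is $O(m\log^{j-1}m)$. By induction on $j$, so is the whole cost of the third call. The first two calls partition $Y$, and summing over the $O(\log m)$ levels proves the lemma. ∎

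We also use the usual bottom-up recurrence. If $u$ has children $a,b$ and $j\ge1$, then

$$E^j_{T_u}=\max\Big\{\ell^j_u,\ \max_{0\le i\le j}\big(E^i_{T_a}+E^{j-i}_{T_b}\big)\Big\},\tag{2}$$

where a missing child contributes zero. For a single value of $x$, this gives $E^j_{T_u}(x)$ and an optimal antichain in time $O(j^2n)$.

## 3 Directed Trees

Throughout this section $k\ge1$ is fixed.

**Cost functions.** Let $h_v=d_{vr}$, $W_v=\sum_{y\in T_v}w_y$ and $D_v=\sum_{y\in T_v}w_yd_{yv}$. All these numbers can be computed in linear time. Let $c^i_v$ be the least cost of serving $T_v$ from at most $i$ facilities in $T_v$, one of which is $v$. Thus $c^1_v=D_v$, and we want $c^{k+1}_r$. We use the lines

$$\ell^i_v(x)=D_v+W_v(h_v-x)-c^i_v.\tag{3}$$

This is the amount saved when $T_v$ uses $i$ facilities of its own instead of being served from an ancestor at distance $x$ from the root.

**Lemma 4.** *For all $u$ and $j\ge0$ we have $c^{j+1}_u=D_u-E^j_{T_u}(h_u)$.*

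*Proof.* For an antichain $I\subseteq T_u$, the number $D_u-\sum_{v\in I}\ell^{i_v}_v(h_u)$ is the cost of serving each $T_v$, $v\in I$, optimally from $i_v$ facilities of its own, and all other nodes from $u$. If $\sum i_v\le j$, it is therefore at least $c^{j+1}_u$. To get equality, take an optimal set $F\ni u$, let $I$ consist of the topmost nodes of $F-\{u\}$, and put $i_v=|F\cap T_v|$. ∎

**The algorithm.** The function $E^j$ involves only $c^1,\dots,c^j$, so we can proceed in rounds.

1. Set $c^1_u=D_u$ and $x_u=h_u$ for all $u$.
2. For $j=1,\dots,k-1$, run $\mathrm{Split}(T,T,j)$ and set $c^{j+1}_u=D_u-e^j_T(u)$ for all $u$.
3. Compute $E^k_T(0)$ by (2), and return $D_r-E^k_T(0)$.

By Lemmas 3 and 4, this finds the optimal cost in time $O(n\log^{k-1}n)$. Step 3 also yields the topmost facilities $v$ and their numbers $i_v$. We find the others by repeating that step recursively in each $T_v$, with $x=h_v$ and $i_v-1$ in place of $k$. This adds $O(n)$ time and completes the proof of the general bound.

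For the two refinements, we store the result of each call to Split and reuse it when the call is repeated.

**Bounded weights.** Suppose that the weights are integers bounded by a constant. A *hole* of a piece $Y$ is a node outside $Y$ whose parent is in $Y$. Let $p=p(Y)$ be the number of holes.

In any call on $Y$, the set $X$ is $Y$ minus the ancestors of at most $k$ nodes outside $Y$, one for each third call on the way to $Y$. Each of these nodes either has no ancestors in $Y$ or has the same ones as some hole. So we can index the calls on $Y$ by $j$ and a set of at most $k$ holes, and there are $O((p+1)^k)$ of them.

For $v\in Y$, the number $W_v$ is the weight of $Y\cap T_v$ plus the sum of $W_z$ over the holes $z$ below $v$. Over an antichain, the first terms add up to an integer of size $O(|Y|)$. The holes below $v$ are consecutive from left to right, so the second term has at most $(p+1)^2$ possible values. Hence, for $X\subseteq Y$ and $j\le k$, the function $E^j_X$ has $O((p+1)^{2k}|Y|)$ slopes. The running time is therefore

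$$O\Big(n\log n+\sum_Y(p(Y)+1)^{3k}\,|Y|\Big).$$

Every hole of $Y$ was created by cutting some larger piece. If $Y$ has holes, charge its term to the largest such piece $Z$, say $t$ levels above $Y$. Then $p(Y)\le t$ and $|Y|\le(5/6)^t|Z|$. Moreover, $Z$ and $t$ determine $Y$, since $Y$ contains the upper end of the edge at which $Z$ is cut. So $Z$ is charged at most $\sum_t(t+1)^{3k}(5/6)^t|Z|=O(|Z|)$. The sizes of all pieces add up to $O(n\log n)$, and hence the running time is $O(n\log n)$.

**The linearity conjecture.** To state the conjecture we need the setting of [3]. There every internal node has two children, and the right subtree is never smaller than the left. If a path $S_{uv}$ of right links leads from $u$ to $v$, let $T_{uv}$ be $T_u$ without the right subtree of $v$.

The spine decomposition cuts $T_{uu}$ into $u$ and its left subtree. For $u\ne v$, it cuts $T_{uv}$, of size $m$, between a node $\mu\in S_{uv}$ and its right child $\eta$. Here $\mu=u$ if $|T_{uu}|>m/2$, and otherwise $\mu$ is the lowest node with $|T_{u\mu}|\le2m/3$.

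Put a free facility at distance $\alpha\ge0$ above $u$, and allow at most $j$ more. Let $P^j_{uv}(\alpha)$ be the least cost of $T_u$ with some facility on $S_{uv}$, and let $Q^j_{uv}(\alpha)$ be the least cost of $T_{uv}$ with none on $S_{uv}$. The conjecture says that, for fixed $j$, both functions have complexity $O(|T_{uv}|)$ for every piece $T_{uv}$ of this decomposition.

Put $x=h_u-\alpha$, and let $\hat E^j$ be defined like $E^j_{T_{uv}}$, using only antichains that meet $S_{uv}$. Taking topmost facilities, as in Lemma 4, gives

$$P^j_{uv}(\alpha)=D_u+\alpha W_u-\hat E^j(x),\qquad Q^j_{uv}(\alpha)=Q^0_{uv}(\alpha)-E^j_{T_{uv}-S_{uv}}(x).\tag{4}$$

Now run Split with these cuts. The only sets $X$ that occur with a piece $T_{uv}$ are $T_{uv}$ and $T_{uv}-S_{uv}$, and their functions are needed only for $x\le h_u$. Since $E^j_{T_{uv}}=\max\{\hat E^j,E^j_{T_{uv}-S_{uv}}\}$, the conjecture and (4) give both functions linear complexity on that range. Each level of pieces then takes time $O(n)$.

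It remains to count the levels. Within two cuts, every part of $T_{uv}$ has size at most $2m/3$ or has the form $T_{yy}$. The only case to check is a lower part with $|T_{\eta v}|>2m/3$ and $\eta\ne v$. In that case $|T_{u\eta}|>2m/3$, so $|T_{\eta v}-T_{\eta\eta}|<m/3$, and the next cut separates $T_{\eta\eta}$. Cutting $T_{yy}$ leads into a left subtree, and a node lies in at most $\log_2n$ left subtrees. So there are $O(\log n)$ levels. We have proved the following.

**Theorem 1.** *For every fixed $k\ge1$, the $k$-median problem in directed trees can be solved*

(a) *in time $O(n\log^{k-1}n)$;*

(b) *in time $O(n\log n)$, if the linearity conjecture holds;*

(c) *in time $O(n\log n)$, if the weights are integers bounded by a constant.*

*Remark.* Unconditionally, for $j\ge1$, the functions $P^j_{uv}$ and $Q^j_{uv}$ have complexity $O(m\log^{j-1}m)$, where $m=|T_{uv}|$. This is Theorem 2 of [3]. For $Q$, use (4) and Lemma 2. For $P$, first add a constant $M$ to the lines of the nodes of $S_{uv}$. An antichain meets $S_{uv}$ at most once, so on any given bounded interval $E^j_{T_{uv}}$ becomes $\hat E^j+M$ when $M$ is large.

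## 4 Undirected Trees

Assign each node to its nearest facility, breaking ties by a fixed order of the facilities. If $y$ is assigned to $s$, so is the whole path from $y$ to $s$. Thus an optimal solution divides the tree into at most $k$ connected *regions*, each containing its facility.

**Three facilities.** For $v\ne s$, let $T^s_v$ be the subtree of $v$ when $T$ is rooted at $s$. There are only $2(n-1)$ such sets, and we call them *branches*. Two passes over $T$ give the weight $w(K)$ of every branch $K$, the cost of serving $K$ from its top node, and all the sums $\sum_yw_yd_{ys}$.

We also need $cost_1(K)$. A node is a 1-median of a tree if every component left by its removal has at most half of the total weight [8]. Let each branch point to its heaviest child branch. We reach a 1-median of $K$ by following these pointers as long as the next branch $K'$ has $w(K')>w(K)/2$. Such a step, along an edge of length $d$, changes the cost by $d\,(w(K)-2w(K'))$. Pointer doubling, with sums of $d$ and $d\,w(K')$ along the pointers, thus gives all values $cost_1(K)$ in time $O(n\log n)$.

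Define the gain

$$g(v,s)=\sum_{y\in T^s_v}w_yd_{ys}-cost_1(T^s_v).$$

For a piece $Y$, a set $H$ of nodes and $s\in Y$, root $T$ at $s$. Let $G^j_{Y,H}(s)$ be the largest total gain of an antichain of at most $j$ nodes of $Y-\{s\}$ that avoids all paths from $s$ to $H$. Among at most three regions, one is adjacent to all the others, and those others are branches. Taking $s$ to be the facility of that region, we get

$$cost_3(T)=\min_s\Big(\sum_yw_yd_{ys}-G^2_{T,\emptyset}(s)\Big).$$

Let $Y$, of size $m$, be cut at an edge $ab$ into $Y_a\ni a$ and $Y_b\ni b$. For $s\in Y_a$ and $v\in Y_b$ we have $g(v,s)=g(v,a)+w(T^a_v)\,d_{as}$. So we root $Y_b$ at $b$ and give its nodes the lines $\ell^1_v(x)=\ell^2_v(x)=g(v,a)+w(T^a_v)\,x$. Let $B$ be $Y_b$ without the paths from $a$ to $H$. Neither the lines nor $B$ depend on $s$, and Lemma 1 gives

$$G^j_{Y,H}(s)=\max\Big\{G^j_{Y_a,H}(s),\ \max_{1\le i\le j}\big(E^i_B(d_{as})+G^{j-i}_{Y_a,H\cup\{b\}}(s)\big)\Big\}.$$

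The case $s\in Y_b$ is symmetric.

By Lemma 3, applied to the binary tree $Y_b$, the functions $E^i_B$ can be built and evaluated for all $s$ in time $O(m\log^jm)$. Each of the two parts receives one recursive call with parameter $j$ and one with $j-1$. As in Lemma 3, induction on $j$ bounds the total time by $O(m\log^{j+1}m)$. Once the best $s$ is known, a bottom-up pass as in (2) finds the branches. Taking $j=2$ proves the following.

**Theorem 2.** *The 3-median problem in undirected trees can be solved in time $O(n\log^3n)$.*

**Balanced trees.** Let $T$ have depth $O(\log n)$. We can keep this property when making $T$ binary. By Kraft's inequality, each child $v$ of $u$ can be placed at most $\lceil\log_2(|T_u|/|T_v|)\rceil$ edges below $u$, and the logarithms telescope along any path.

For such trees the standard dynamic program suffices, given Lemma 2. Use the lines (3) with $c^i_v=cost_i(T_v)$. For any node $s$, let $R^j_u(s)$ be the least cost of $T_u$ when some disjoint subtrees $T_v\subseteq T_u$, none containing $s$, serve themselves with at most $j$ facilities in total, and $s$ serves the rest. Considering the region that contains $u$ gives

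$$c^{j+1}_u=\min_{s\in T_u}R^j_u(s).$$

If $u$ has children $a,b$, then the definitions give

$$R^j_u(s)=\begin{cases}w_ud_{us}+\min\limits_{0\le i\le j}\big(R^i_a(s)+R^{j-i}_b(s)\big)&\text{if }s\in T_u,\\[2mm] D_u+W_ud_{us}-E^j_{T_u}(h_u-d_{us})&\text{if }s\notin T_u.\end{cases}$$

We process the nodes in postorder. At $u$ we compute $R^j_u(s)$ for all $s\in T_u$ and $j<k$, then $c^1_u,\dots,c^k_u$, and then the functions $E^j_{T_u}$, $j<k$, by (2). We keep $T_u$ sorted by $h_s$, by merging the lists of the children. Each function of a child can then be evaluated at all the required points in one scan.

Let $k\ge2$. By Lemma 2 and a geometric sum, the functions of the children have total complexity $O(|T_u|\log^{k-2}n)$. This also bounds every intermediate result in (2). So $u$ takes time $O(k^2|T_u|\log^{k-2}n)$, and $\sum_u|T_u|=O(n\log n)$.

After processing $u$ we discard the data of its children, except for the numbers $c^i_v$ and the nodes $s$ that attain them. The stored functions and tables then always belong to disjoint subtrees. To recover the facilities, we trace the recurrences back with $s$ fixed, in time $O(k^2n)$ per facility. This is within the time bound, since $k\le\log^{k-1}n$.

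**Theorem 3.** *For $k\ge2$, the $k$-median problem in an undirected tree of depth $O(\log n)$ can be solved in time $O(k^2n\log^{k-1}n)$ and space $O(kn\log^{k-2}n)$.*

For $k=1$, minimizing $\sum_yw_yd_{ys}$ over $s$ takes linear time.
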